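\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\mI}{\mathbb I}
\newcommand{\mP}{\mathbb P}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bD}{{\bf D}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\noindent{\sffamily\bfseries\Large Optimal testing of two hypotheses from one inequality}

\vspace{3mm}
\noindent\textsf{Claude. Autonomous unpublished manuscript}

\begin{abstract}
A clinical trial with two hypotheses calls for the most powerful procedure that strongly controls the family-wise error rate. \citet{Heller21} identified this procedure among those that reject only $p$-values at most $\alpha$. We prove their theorem from one inequality: each of the two constraints bounds the tail probability of the power integrand, and the proposed procedure attains the smaller bound at every level. The proof needs no reduction to closed testing, no Neyman--Pearson argument and no continuity. For independent $p$-values it gives the original procedure. In general the score must be divided by the global null density and ties must be broken, and we show by examples that both amendments are necessary. The companion theorem on weakly monotone procedures follows in a few lines.
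\end{abstract}

\section{Introduction}

A confirmatory clinical trial fixes its analysis before any data are seen. With one null hypothesis, the researcher chooses a measure of power and a bound $\alpha$ on the Type I error, and the lemma of \citet{Neyman33} supplies the decision rule. With two hypotheses, the bound becomes strong control of the family-wise error rate (FWER), power can be measured in several ways, and the best rule is harder to identify.

\citet{Heller21} studied this problem under the restriction that a hypothesis may be rejected only if its own $p$-value is at most $\alpha$. Their main result, Theorem 3.1, states that the optimal multiple testing (OMT) procedure makes all the permitted rejections when a certain score exceeds a threshold, and makes none otherwise. Their Theorem 3.2 reaches the same procedure under a monotonicity restriction. Our subject is the proof of these results.

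One approach to such problems is to treat them as infinite dimensional programs \citep{Rosenblum14,Rosset22}. It needs no restriction on the procedure, but the solution is in general found numerically.

A second approach has two stages. The problem is first reduced to choosing a test of the intersection hypothesis, and this test is then optimized. \citet{Bittman09} and \citet{Romano11} obtain optimal consonant procedures in this way, from a Neyman--Pearson lemma for rejection regions confined to a given set. The proof of \citet{Heller21} is of the same kind. It restricts the domain, obtains the threshold from a continuity claim, and refers to a Neyman--Pearson type argument for optimality without writing it out. \citet[Corollary 3.1.1]{Karmakar25} rederive the monotone version for independent $p$-values and additive objectives with continuous, strictly decreasing coefficients. They combine a reduction to closed testing, a theorem on the best test of the complete null, and a lemma of \citet{Heller21}. \citet{Li26} use a similar reduction in a minimax problem for correlated normal statistics.

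We dispense with both stages, and bound the power of an arbitrary competitor directly. The device is classical: write an integral in terms of level sets, and note that an intersection is no larger than either set, with equality for nested sets. It underlies the usual proof of the Hardy--Littlewood rearrangement inequality, and is closely related to the bathtub principle; see \citet[Chapters 1 and 3]{Lieb01}. Our observation is that the two constraints of the testing problem supply exactly the two sets.

Read literally, the original statement cannot be proved in all cases. Its threshold may fail to exist, and for dependent $p$-values its procedure can be suboptimal. We therefore prove a version that allows for ties and divides the score by the global null density. It gives the original procedure whenever the $p$-values are independent and that procedure is defined, and no true case of the original statement is lost (Remark~\ref{rem-necessary}).

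We set up the problem in \S~\ref{sec-elements} and prove both theorems in \S~\ref{sec-main}. The examples in \S~\ref{sec-examples} justify the two amendments and play no part in the proofs. Closing comments are in \S~\ref{sec-discuss}.

\subsection{Motivating example: two disjoint populations}

Suppose a treatment is tested in two disjoint populations, so that under the global null the pair of $p$-values is uniform on the unit square. The power of a procedure is the integral of a payoff over the square, and the score is the largest payoff permitted at each point.

How large can the set be on which the payoff exceeds a level $x>0$? A positive payoff requires a rejection, so its area is at most $\alpha$. It also lies inside the set on which the score exceeds $x$. A procedure that collects the full score on the highest-scoring region of area $\alpha$ meets the first bound for small $x$ and the second for all other $x$. It is thus best at every level, and so has the largest integral. The proof below is this argument with area replaced by null probability.

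\section{The elements of the problem for two hypotheses}\label{sec-elements}

Fix $\alpha\in(0,1)$. We observe $p$-values $\bp=(p_1,p_2)$, which have a joint density under each $\mP_\vartheta$, $\vartheta\in\Theta$. We may therefore take the sample space to be $(0,1)^2$. A procedure is a measurable map $\bD=(D_1,D_2):(0,1)^2\to\{0,1\}^2$, where $D_i=1$ means that the $i$th null hypothesis is rejected.

\subsection{The objective}

As in \citet[\S~3]{Heller21}, power has the form
\begin{equation}\label{eq-objective}
\Pi(\bD)=\int u_{\bD}(\bp)\,d\bp,\qquad u_{\bD}=a_1D_1+a_2D_2+a_3\max(D_1,D_2),
\end{equation}
where $a_1,a_2,a_3$ are non-negative integrable functions of $\bp$. For example, let $g$ be the density of $\bp$ when both nulls are false, with marginals $g_1,g_2$. The probability of some discovery, $\Pi_{any}$, has $(a_1,a_2,a_3)=(0,0,g)$. The average power $\Pi_{avg}$ has $(g/2,g/2,0)$. The objective $\Pi_1$, for a single false null chosen at random, has $(g_1(p_1)/2,g_2(p_2)/2,0)$ in the independent case.

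\subsection{The error constraint}

We keep the null model of \citet{Heller21}. The $p$-value of a true null hypothesis is uniform. When both nulls are true, $\bp$ has one known law $\mP_0$, whose density $g_0$ is otherwise arbitrary. Independence corresponds to $g_0\equiv1$. A procedure has \emph{strong FWER control} if, under every $\mP_\vartheta$, it rejects some true null with probability at most $\alpha$.

\subsection{The restrictions and the optimization problems}

Write $\bp\preceq\bq$ if $p_1\le q_1$ and $p_2\le q_2$. Call a function $f$ non-increasing if $\bp\preceq\bq$ implies $f(\bp)\ge f(\bq)$. A procedure is \emph{marginally nominal $\alpha$} if $D_i\le\mI(p_i\le\alpha)$ for $i=1,2$, and \emph{weakly monotone} if $D_1$ and $D_2$ are non-increasing. The two problems are
\begin{align}
&\max\ \Pi(\bD)\quad\text{s.t. $\bD$ has strong FWER control and is marginally nominal $\alpha$;}\label{opt-nominal}\\
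&\max\ \Pi(\bD)\quad\text{s.t. $\bD$ has strong FWER control and is weakly monotone.}\label{opt-monotone}
\end{align}

\section{The optimal procedures}\label{sec-main}

\subsection{The marginally nominal $\alpha$ OMT procedure}

The \emph{score} is the integrand in \eqref{eq-objective} when $D_i=\mI(p_i\le\alpha)$ for both $i$:\footnote{This is the definition given in the statement of Theorem 3.1 of \citet{Heller21}. The formula displayed before that theorem has $\max(p_1,p_2)$ in the last term, which we take to be a misprint.}
$$
s=a_1\mI(p_1\le\alpha)+a_2\mI(p_2\le\alpha)+a_3\mI(\min(p_1,p_2)\le\alpha).
$$
Put $S=s/g_0$, with $S=\infty$ on the $\mP_0$-null set $\{g_0=0\}$. Let $t\in[0,\infty)$ be a $(1-\alpha)$ quantile of $S$ under $\mP_0$, so that $\mP_0(S>t)\le\alpha\le\mP_0(S\ge t)$. Choose a set $A$ with
\begin{equation}\label{eq-A}
\{S>t\}\subseteq A\subseteq\{S\ge t\},\qquad \mP_0(A)=\alpha.
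\end{equation}
One of the sets $A_c=\{S>t\}\cup\{S\ge t,\ p_1\le c\}$, $0\le c\le1$, will do: $\mP_0(A_c)$ runs from $\mP_0(S>t)$ to $\mP_0(S\ge t)$, and is continuous in $c$ because $p_1$ is uniform. The procedure is
\begin{equation}\label{eq-procedure}
D_i^*(\bp)=\mI(p_i\le\alpha)\,\mI(\bp\in A),\qquad i=1,2.
\end{equation}
If $g_0\equiv1$ and $t$ solves $\mP_0(s>t)=\alpha$, we can take $A=A_0=\{s>t\}$. Then \eqref{eq-procedure} is exactly the procedure of \citet{Heller21}.

\begin{theorem}\label{thm-nominal}
For every set $A$ satisfying \eqref{eq-A}, the procedure $\bD^*$ solves problem \eqref{opt-nominal}.
\end{theorem}

\begin{proof}
The procedure $\bD^*$ is marginally nominal $\alpha$. Its FWER is at most $\mP_\vartheta(p_i\le\alpha)=\alpha$ if only the $i$th null is true, and at most $\mP_0(A)=\alpha$ if both are. So it is feasible.

Let $\bD$ be any feasible procedure. The mean of a non-negative variable is the integral of its tail probability, so
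\begin{equation}\label{eq-layers}
\Pi(\bD)=\int_{\{g_0=0\}}u_{\bD}\,d\bp+\int_0^\infty\mP_0(u_{\bD}/g_0>x)\,dx.
\end{equation}
FWER control gives $\mP_0(u_{\bD}>0)\le\alpha$, and the marginal restriction gives $u_{\bD}\le s$. Hence
\begin{equation}\label{eq-key}
\mP_0(u_{\bD}/g_0>x)\le\min\{\alpha,\ \mP_0(S>x)\}\qquad\text{for all }x>0.
\end{equation}
For $\bD^*$ we have $u_{\bD^*}=s\,\mI(\bp\in A)$, so the left side is $\mP_0(A\cap\{S>x\})$. By \eqref{eq-A}, one of these two sets contains the other and $\mP_0(A)=\alpha$, so \eqref{eq-key} is an equality. Also $u_{\bD^*}=s\ge u_{\bD}$ on $\{g_0=0\}\subseteq A$. Thus $\bD^*$ maximizes both terms of \eqref{eq-layers}.
\end{proof}

\begin{remark}\label{rem-necessary}
The same inequality shows that the form \eqref{eq-A} is forced. Let $\bD$ solve \eqref{opt-nominal}, and let $R=\{\max(D_1,D_2)=1\}$, so that $\mP_0(R)\le\alpha$. Since $\Pi$ is finite, \eqref{eq-key} is an equality for almost every $x$. Its left side is at most $\mP_0(R\cap\{S>x\})$. Up to $\mP_0$-null sets, equality at $x<t$ therefore gives $R\subseteq\{S>x\}$, and equality at $x>t$ gives $\{S>x\}\subseteq R$. Letting $x$ tend to $t$ along sequences of such values yields
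$$
\{S>t\}\subseteq R\subseteq\{S\ge t\}\qquad\text{up to $\mP_0$-null sets,}
$$
the second inclusion being trivial if $t=0$. In particular, whenever the original procedure, which thresholds $s$, is defined and optimal, it agrees $\mP_0$-almost surely with a procedure of Theorem~\ref{thm-nominal}.
\end{remark}

\subsection{The weakly monotone OMT procedure}

For problem \eqref{opt-monotone}, \citet{Heller21} assume that the model contains arbitrarily strong alternatives. We state the assumption in the form in which they use it:
\begin{itemize}
\item[(E)] For $\{i,j\}=\{1,2\}$ and all $v,\epsilon>0$, there is a $\vartheta$ under which the $i$th null is true and $\mP_\vartheta(p_j>v)\le\epsilon$.
\end{itemize}
They also take $a_1,a_2,a_3$ to be non-increasing. Then $s$ is non-increasing, which for independent $p$-values gives the condition on $S$ below. The first paragraph of the proof is the argument of their Appendix B, written directly.

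\begin{theorem}\label{thm-monotone}
Assume (E), and let $S$ be non-increasing. Then $\bD^*$, with a set $A=A_c$ satisfying \eqref{eq-A}, solves both \eqref{opt-nominal} and \eqref{opt-monotone}. Moreover, every solution of \eqref{opt-monotone} solves \eqref{opt-nominal}.
\end{theorem}

\begin{proof}
Let $\bD$ be feasible for \eqref{opt-monotone}, and suppose $D_i(\bq)=1$. Then $D_i=1$ on $\{\bp\preceq\bq\}$. Taking $\vartheta$ from (E) with $v=q_j$ gives
$$
\alpha\ge\mP_\vartheta(\bp\preceq\bq)\ge\mP_\vartheta(p_i\le q_i)-\mP_\vartheta(p_j>q_j)\ge q_i-\epsilon.
$$
As $\epsilon$ is arbitrary, $q_i\le\alpha$. So the feasible set of \eqref{opt-monotone} lies inside that of \eqref{opt-nominal}.

By Theorem~\ref{thm-nominal}, $\bD^*$ is optimal in the larger set. It belongs to the smaller one because $\mI(p_i\le\alpha)$ and $\mI(\bp\in A_c)$ are non-increasing. Both claims follow.
\end{proof}

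\begin{remark}
Both theorems extend to composite nulls when $S$ is non-increasing and $A=A_c$. Enlarge the model by laws under which true null $p$-values are stochastically at least uniform. Require that under each added global null, $\bp$ can be coupled to lie coordinatewise above a vector with law $\mP_0$. One-sided normal means with known correlation are an example. The weakly monotone procedure $\bD^*$ keeps strong FWER control, and the added constraints only remove competitors.
\end{remark}

\section{Examples}\label{sec-examples}

\subsection{A score with ties}

Take independent $p$-values, $\alpha<1/2$, and the objective $\Pi_{any}$ with the continuous density $g(\bp)=f(p_1)f(p_2)$, where $f(v)=\frac87\min\{1,4(1-v)\}$. The score equals its maximum on
$$
\{\min(p_1,p_2)\le\alpha,\ \max(p_1,p_2)\le3/4\},
$$
a set of area $3\alpha/2-\alpha^2>\alpha$. For every $t$, then, $\mP_0(s>t)$ is either zero or greater than $\alpha$. So continuity of the densities does not ensure that $\mP_0(s>t)=\alpha$ has a solution, and ties must be broken as in \eqref{eq-A}.

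\subsection{Correlated normal means}

Take the bivariate normal model of \citet[\S~3.2]{Heller21}. The statistics $z_i=\Phi^{-1}(p_i)$ have unit variances and known correlation $\rho\in(0,1)$. Their means are zero under the null and range over all negative values under the alternative, so (E) holds. Fix $\theta<0$, and use the coefficients that \citet{Heller21} assign to $\Pi_1$, namely $a_i=\frac12e^{\theta z_i-\theta^2/2}$ for $i=1,2$ and $a_3=0$. These are non-increasing, and the global null density
$$
g_0(\bp)=\frac1{\sqrt{1-\rho^2}}\exp\left\{\frac{\rho(z_1+z_2)^2}{4(1+\rho)}-\frac{\rho(z_1-z_2)^2}{4(1-\rho)}\right\}
$$
is continuous on $(0,1)^2$.

Since $\mP_0(S>0)=\mP_0(\min(p_1,p_2)\le\alpha)>\alpha$, we have $t>0$, and the optimal power is at least $t\alpha>0$. Let $z_1+z_2\to-\infty$ in the strip $|z_1-z_2|\le1$. Then $\log s$ grows linearly and $\log g_0$ quadratically, so $S\to0$ uniformly. Every quadrant $\{\bp\preceq\bq\}$ therefore meets $\{S<t\}$ in a set of positive $\mP_0$-probability.

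A weakly monotone procedure with positive power rejects on a whole quadrant. By Remark~\ref{rem-necessary}, no weakly monotone procedure solves \eqref{opt-nominal}. The procedure that thresholds $s$ is weakly monotone, so it is strictly suboptimal, and the division by $g_0$ in Theorem~\ref{thm-nominal} is needed. Problems \eqref{opt-nominal} and \eqref{opt-monotone} also have no common solution here. Under dependence, monotonicity of the $a_i$ thus cannot replace that of $S$ in Theorem~\ref{thm-monotone}.

\section{Discussion}\label{sec-discuss}

The proof of Theorem~\ref{thm-nominal} rests on \eqref{eq-key}, in which each constraint appears once. The competitor is never converted into a closed testing procedure, and its rejection region is never compared with that of $\bD^*$. The only tool is the tail formula for a mean. The proof also gives the optimal power, which is the quantity needed for sample size calculations. When $g_0>0$ it equals
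$$
\int_0^\infty\min\{\alpha,\ \mP_0(S>x)\}\,dx.
$$

The number of hypotheses matters only in checking that $\bD^*$ is feasible. With three or more hypotheses the analogue of \eqref{eq-key} still bounds the power, but the marginal restriction no longer controls the error under every partial null. We have also left aside problem \eqref{opt-monotone} when $S$ is not monotone. \citet{Li26}, who work with likelihood ratios against the global null, note that thresholding can violate monotonicity and treat a Gaussian class of such problems.

\end{document}
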